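# What Does an Implied Exploration Rate Measure? Sharp Asymptotics for the QCARE Benchmark and Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an optimal learner took part in a bandit experiment, would it be judged to explore the right amount? Ding, Feng, and Rong make such judgments with QCARE, a variant of Thompson Sampling whose noise decays with exponent $\alpha$. A subject is said to over-explore when the maximum likelihood estimate of $\alpha$ falls below the reward-maximizing value. Both quantities have so far been studied only numerically. We derive an explicit asymptotic formula for the reward-maximizing value and resolve the transition from logarithmic to nearly linear regret. We then show that, for subjects who need not follow QCARE, the estimate behaves as a maximum over time. The verdict therefore depends on when a subject explores. Every asymptotically optimal learner that ignores the horizon is eventually classified as under-exploring, and its fitted model has nearly linear regret. Yet on both two-armed instances of the original experiments, an optimal learner that uses the horizon is classified as over-exploring. In one direction the method is reliable: an estimate below $1/2$ certifies asymptotically at least four times the exploration that is necessary.

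## 1. Introduction

To say that a person explores too much, one needs a measure of exploration and a standard to compare it with. Ding, Feng, and Rong (2022), henceforth DFR, obtain both from one model. Under *Quantal Choice with Adaptive Reduction of Exploration* (QCARE), an arm with $k$ pulls is scored by its empirical reward plus Gaussian noise of size $(k+1)^{-\alpha}$. The measure is the maximum likelihood estimate $\hat\alpha_T$ from a subject's $T$ choices. The standard is the value $\alpha_T^*$ that maximizes QCARE's expected reward on the same instance. DFR find $\hat\alpha_T<\alpha_T^*$ for most subjects and interpret this as over-exploration.

The existing theory covers neither side of this comparison. DFR prove that regret is polylogarithmic for fixed $\alpha\in(0,1/2]$ and nearly linear for fixed $\alpha>1/2$. Their simulations nevertheless place $\alpha_T^*$ above $1/2$. Moreover, subjects need not follow QCARE, and the estimator's behavior in that case has only been simulated. This leads to two questions.

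- *Where is the reward-maximizing exponent, and can a learner who does not know the instance match its performance?*
- *What does the estimate measure when the subject follows another policy? In particular, what is the verdict on an optimal learner?*

### 1.1. Roadmap and Summary of Contributions

**Roadmap.** Section 3 defines the diagnostic. Section 4 characterizes the benchmark and the estimator. Section 5 applies the results to optimal learners. Proofs are in the appendix.

**Technical contributions.** Theorem 1 shows that the jump in regret at $1/2$ takes place in a window of width $1/\log\log T$. It gives the leading constant of the regret on one side of a critical point and the polynomial exponent on the other. It also locates $\alpha_T^*$ in terms of an explicit constant $v^*<1/4$. These results hold for any number of arms and general bounded rewards.

Theorem 2 concerns the estimator with two arms. Each period has a *spot rate*, the exponent that would explain the exploration observed up to that period. The estimate is essentially the largest spot rate after a short initial stretch.

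**Behavioral implications.** Say that a learner has *intensity* $w$ if it pulls the inferior arm about $2w\log T/\Delta^2$ times, where $\Delta$ is the reward gap. Gaussian Thompson Sampling corresponds to $w=1$ and the benchmark to $w=v^*$. Table 1 shows that intensity alone does not determine the verdict. It also matters whether exploration is *front-loaded* (completed early) or *paced* (growing like $\log t$ throughout).

**Table 1. Asymptotic verdicts (Theorems 1 and 3).**

| Policy | Leading term of $\alpha-1/2$ | Verdict |
|---|---|---|
| Benchmark | $\dfrac{\log(1/v^*)}{2\log\log T}$ | n/a |
| Front-loaded | $\dfrac{\log(1/w)}{2\log\log T}$ | over if $w>v^*$, under if $w<v^*$ |
| Paced, $w>1$ | $\dfrac{\log(1/w)}{2\log\log T}$ | over |
| Paced, $w<1$ | $\dfrac{\log(1/w)}{2\log\log\log T}$ | under |

## 2. Literature Review

**Tuning exploration.** Lai and Robbins (1985) determine how much a learner must explore to perform well on every instance. UCB policies with smaller exploration constants can beat this bound on some instances and incur polynomial regret on others (Audibert et al. 2009, Salomon et al. 2011).

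The closest precedent for our constant $v^*$ is Fan and Glynn (2021). They express regret-tail exponents of UCB policies through ratios of divergences, including under misspecification. Fan and Glynn (2022) and Han (2026) describe the typical pull counts of Thompson Sampling. Chapelle and Li (2011) study sharpened posteriors numerically, and Jaiswal et al. (2023) bound the regret of tempered ones. DFR give regret orders for each fixed $\alpha$. These results do not locate $\alpha_T^*$, which requires matching upper and lower bounds that hold uniformly as $\alpha$ moves with $T$.

**Inference from a learner's choices.** Guo et al. (2021) and Petriconi et al. (2026) study an observer who sees a learner's actions but not its rewards. In our setting the rewards are observed and the policy is unknown. The classical theory of misspecified likelihood (White 1982) describes an estimator through an average discrepancy between model and data. It does not apply here, because the choice probabilities degenerate and only a vanishing fraction of the periods is informative. We know of no earlier asymptotic analysis of this likelihood under misspecification.

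## 3. The Bandit Problem and the QCARE Diagnostic

**Formulation.** There are $N\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_N$ and gaps $\Delta_i=\mu_1-\mu_i$. The $s$th pull of arm $i$ yields $X_{i,s}\in[0,1]$ with law $\nu_i$. These variables are independent and form the *reward table*. Let $k_i(t)$ be the number of pulls of arm $i$ before period $t$, and put

$$\bar X_{i,k}=\frac1k\sum_{s\le k}X_{i,s},\qquad \hat\mu_{i,k}=\frac1{k+1}\sum_{s\le k}X_{i,s}.$$

QCARE pulls the arm with the largest score

$$\theta_i(t)=\hat\mu_{i,k_i(t)}+(k_i(t)+1)^{-\alpha}\epsilon_{it},$$

where the shocks $\epsilon_{it}$ are independent standard normal variables. Its regret is $R_T(\alpha)=\sum_i\Delta_i\,\mathbb E k_i(T+1)$.

We assume throughout that $\Pr(X_{1,1}<\mu_2)>0$, so that the best arm can appear inferior. This holds for Bernoulli arms with means in $(0,1)$. All limits are taken as $T\to\infty$ with the instance fixed, and we write $\ell=\log T$.

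**The benchmark.** Let $\alpha_T^*$ be any minimizer of $R_T$ on $[0,2]$, the range of DFR's grid search.

**The estimator.** Let $N=2$ and $\Delta=\Delta_2$. A *learner* specifies a policy for each horizon $T$. It is *anytime* if this policy does not depend on $T$. Define

$$z_t(\alpha)=\frac{|\hat\mu_{1,k_1(t)}-\hat\mu_{2,k_2(t)}|}{\sqrt{(k_1(t)+1)^{-2\alpha}+(k_2(t)+1)^{-2\alpha}}}.$$

DFR's log-likelihood is $LL(\alpha)=\sum_{t\le T}\log\Phi(\pm z_t(\alpha))$, where $\Phi$ is the standard normal distribution function. The sign is positive when the learner chooses the *leading* arm, the one with the larger $\hat\mu$. Let $\hat\alpha_T$ be any maximizer on $[0,2]$. The verdict is *over-exploration* if $\hat\alpha_T<\alpha_T^*$ and *under-exploration* if $\hat\alpha_T>\alpha_T^*$.

## 4. Theoretical Characterizations of the Diagnostic

### 4.1. The Benchmark

Define the lower-tail rate function of the best arm and an associated constant by

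$$I(u)=\inf\{\mathrm{KL}(Q\|\nu_1):Q\text{ has mean at most }u\},\qquad v^*=\sup_{0\le u<\mu_2}\frac{(\mu_2-u)^2}{2I(u)}.$$

For Bernoulli rewards and $u\le\mu_1$, $I(u)$ is the binary divergence $\mathrm{kl}(u,\mu_1)$. Our assumption makes $I(u_0)$ finite for some $u_0<\mu_2$, and Pinsker's inequality gives $I(u)\ge2(\mu_1-u)^2$ for $u\le\mu_1$. Hence $0<v^*<1/4$.

We parametrize exponents near $1/2$ by

$$A_T(v)=\frac12+\frac{\log(1/v)}{2\log\ell}.$$

Under this exponent, an arm with $k\asymp\ell$ pulls has noise variance about $v/k$.

**Theorem 1 (Critical window and benchmark).**

*(i) For fixed $v\in(0,1]$,*

$$R_T(A_T(v))=\begin{cases}(2v+o(1))\,\ell\sum_{i\ge2}\Delta_i^{-1},&v>v^*,\\[1mm] T^{\,1-v/v^*+o(1)},&v<v^*.\end{cases}$$

*(ii) Let*

$$\beta_T=\inf_{0\le u<\mu_2,\ I(u)<\ell}\ \frac{\log\big(2\ell/(\mu_2-u)^2\big)}{2\log\big(\ell/I(u)\big)}.$$

*Then $|\alpha_T^*-\beta_T|\le2\ell^{-1/6}$ for all large $T$. Moreover,*

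$$\alpha_T^*=\frac12+\frac{\log(1/v^*)+o(1)}{2\log\log T},\qquad R_T(\alpha_T^*)=(2v^*+o(1))\,\ell\sum_{i\ge2}\Delta_i^{-1}.$$

The benchmark thus lies at the edge of the region of polynomial regret. It approaches $1/2$ from above, which reconciles DFR's theorems with their simulations. The approach is very slow. For Bernoulli means $(0.6,0.4)$, $\beta_T$ is about $1.03$ at $T=100$ and about $0.84$ at $T=10^9$.

### 4.2. The Estimator

From here on $N=2$, and $K=k_2(T+1)$ is the total number of inferior pulls. A learner is *regular* if $k_2(\lceil K/2\rceil)\to\infty$ in probability and

$$\Pr\big(k_1(t)\ge t/3\text{ for all }K/2\le t\le T\big)\to1.$$

For example, an anytime learner is regular whenever $k_2(t)\to\infty$ and $k_2(t)/t\to0$ almost surely.

The spot rate of period $t$ is the exponent $a$ for which $\Delta(k_2(t)+1)^a=\sqrt{2\log t}$. Under this exponent, QCARE would choose the inferior arm with probability roughly $1/t$. For $\varepsilon\in(0,1)$, we use the perturbed versions

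$$a_t^{\pm}=\frac{\log\big(2(1\pm\varepsilon)\log t/\Delta^2\big)}{2\log(k_2(t)+1)}.$$

**Theorem 2 (The estimate is a maximum of spot rates).** *Fix a regular learner and $\varepsilon\in(0,1)$. With probability tending to one,*

$$\min\Big\{2,\ \max_{(K\ell)^{12/\varepsilon}\le t\le T}a_t^-\Big\}\ \le\ \hat\alpha_T\ \le\ \max\Big\{\varepsilon,\ \max_{K^{1+\varepsilon}\le t\le T}a_t^+\Big\},$$

*where a maximum over an empty range is zero.*

When $K$ is polylogarithmic in $T$, both ranges begin after polylogarithmically many periods. A stretch of low exploration at that stage can fix the estimate for the entire horizon.

**Corollary 1 (What the estimate does measure).**

*(i) Suppose an anytime learner satisfies $k_2(t)/t\to0$ and $\log k_2(t)/\log\log t\to\gamma\in[1/4,\infty]$ almost surely. Then $\hat\alpha_T\to1/(2\gamma)$ in probability.*

*(ii) For every regular learner and all $0<w<v$,*

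$$\Pr\big(\hat\alpha_T\le A_T(v)\ \text{ and }\ K\le2w\ell/\Delta^2\big)\to0.$$

By part (ii) and Theorem 1, a learner classified as over-exploring does pull the inferior arm at least as often as the benchmark, up to a factor $1-o(1)$. The opposite verdict carries no such guarantee.

To see this, say that a learner has *intensity* $w>0$ if $K/\ell\to2w/\Delta^2$ in probability. We distinguish two kinds of such learners.

- A *paced* learner is anytime, and almost surely $k_2(t)/t\to0$ and $\liminf_t k_2(t)/\log t\ge2w/\Delta^2$.
- A *front-loaded* learner is regular, satisfies $\Pr(k_2(\lceil\ell\rceil)\ge c\ell)\to1$ for some $c>0$, and has $k_2(\lceil T^\eta\rceil)/K\to1$ in probability for every $\eta\in(0,1)$.

**Theorem 3 (The effect of timing).** *If a learner is front-loaded with intensity $w$, or paced with intensity $w>1$, then*

$$\hat\alpha_T=\frac12+\frac{\log(1/w)+o_P(1)}{2\log\log T}.$$

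*If it is paced with intensity $w<1$, then*

$$\hat\alpha_T=\frac12+\frac{\log(1/w)+o_P(1)}{2\log\log\log T}.$$

For paced learners, $v^*$ drops out of the verdict. A paced learner with $v^*<w<1$ explores more than the benchmark and is nevertheless classified as under-exploring.

### 4.3. Key Proof Steps and Intuition

The largest of $T$ Gaussian shocks is about $\sqrt{2\ell}$. An arm that trails by $x$ is therefore pulled about

$$n_\alpha(x)=(2\ell/x^2)^{1/(2\alpha)}$$

times. This leads to two quantities:

$$D(\alpha)=\sum_{i\ge2}\Delta_i\,n_\alpha(\Delta_i),\qquad J(\alpha)=\inf_{0\le u<\mu_2}I(u)\,n_\alpha(\mu_2-u).$$

The first is the cost of ordinary exploration. The second is the large-deviation cost of making the best arm look bad for long enough to be abandoned. Regret behaves like $D(\alpha)+Te^{-J(\alpha)}$. The first term falls gradually in $\alpha$ and the second rises abruptly, so the optimum is close to the solution of $J(\alpha)=\ell$.

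For the estimator, compare the two ways in which the model can be wrong. If $\alpha$ is too large, the model is surprised by about $K$ choices, and the loss in log-likelihood is polynomial in $K$. If $\alpha$ is noticeably below the spot rate of some period $t$, the model predicts a power of $t$ exploratory choices that never occurred. The second loss dominates once $t$ is a large power of $K\ell$.

## 5. Optimal Learners and Implications

### 5.1. The Verdict on Optimal Learners

Consider Bernoulli arms with $0<\mu_2<\mu_1<1$, and let $d=\mathrm{kl}(\mu_2,\mu_1)$. A learner is *efficient* if it attains the Lai–Robbins bound $\mathbb EK\le(1+o(1))\ell/d$ on every such instance, under either labeling of the arms. The corresponding intensity is

$$w_0=\Delta^2/(2d)\le1/4.$$

Anytime examples include KL-UCB (Garivier and Cappé 2011) and Thompson Sampling with uniform Beta priors (Kaufmann et al. 2012). We also consider *fixed-horizon KL-UCB*. It pulls each arm once and then maximizes $U_{i,k_i(t)}$, where

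$$U_{i,k}=\max\{q\in[\bar X_{i,k},1]:k\,\mathrm{kl}(\bar X_{i,k},q)\le\ell\}.$$

**Theorem 4 (Equal regret, opposite verdicts).**

*(i) Every efficient anytime learner is paced with intensity $w_0$. It is classified as under-exploring with probability tending to one. Its fitted model has regret $R_T(\hat\alpha_T)=T^{1-o_P(1)}$.*

*(ii) Fixed-horizon KL-UCB is efficient and front-loaded with intensity $w_0$. With probability tending to one, it is classified as over-exploring if $w_0>v^*$ and as under-exploring if $w_0<v^*$.*

*(iii) If $\mu_1+\mu_2\le1$, then $w_0\ge(\mu_1/\mu_2)^2v^*>v^*$. If $\mu_1>1/2$ and $\mu_2$ is sufficiently close to $\mu_1$, then $w_0<v^*$.*

**Table 2. Limiting verdicts on efficient learners.** The first two rows are DFR's two-armed instances.

| $(\mu_1,\mu_2)$ | $v^*$ | $w_0$ | Any efficient anytime learner | Fixed-horizon KL-UCB |
|---|---|---|---|---|
| $(0.6,0.4)$ | $0.09$ | $0.25$ | under | over |
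| $(0.5,0.4)$ | $0.12$ | $0.25$ | under | over |
| $(0.95,0.9)$ | $0.14$ | $0.06$ | under | under |

### 5.2. Further Discussion

**An unattainable standard.** On DFR's instances, the Lai–Robbins bound is about $2.8$ and $2.0$ times the benchmark's regret. The benchmark can do this well because its exponent is tuned to the true means. A learner with subpolynomial regret on all Bernoulli instances must explore more. Exceeding the benchmark is therefore not in itself evidence of a bias.

**A threshold that remains valid.** Apply Corollary 1(ii) with $v=1$. For a regular learner, $\hat\alpha_T\le1/2$ asymptotically certifies

$$K\ge(2-o(1))\ell/\Delta^2\ge(4-o(1))\ell/d.$$

DFR report many subjects with estimates below $1/2$. Our theory supports reading such estimates as excess exploration, whether or not the subjects follow QCARE.

**Sensitivity to one streak.** Consider a learner that alternates arms for $2\lceil\log\log\ell\rceil$ periods, repeats the leading arm for $\lceil\ell^{72}\rceil$ periods, and then starts fixed-horizon KL-UCB afresh. With probability tending to one the streak is on arm 1, so the learner is regular with intensity $w_0$. For $\varepsilon=1/2$, the period $t=\lceil\ell^{72}\rceil$ lies in the lower range of Theorem 2, and $a_t^-\to\infty$. Hence $\Pr(\hat\alpha_T=2)\to1$. One streak moves the estimate to the top of its range without changing the intensity.

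**Scope.** Our results are asymptotic and involve iterated logarithms. They do not determine the verdicts at the experimental horizons of 100 and 200. The estimator is analyzed for two arms only. We do not decide the boundary cases $w=1$ for paced learners and $w=v^*$ for front-loaded learners.

## 6. Conclusion

We have characterized both sides of the QCARE diagnostic. The benchmark is determined by the large deviations of the best arm and can outperform the Lai–Robbins bound. The estimate is determined by the period in which the subject's exploration looks lowest, so equally efficient learners can receive opposite verdicts. Low estimates remain valid evidence of heavy exploration, whereas high estimates do not establish a lack of it.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They depend only on the instance and on parameters that are held fixed.

### A.1. Preliminaries

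Let $\phi$ be the standard normal density and $\bar\Phi=1-\Phi$. For $z\ge0$,

$$\bar\Phi(z)\le\tfrac12e^{-z^2/2},\qquad z\le\phi(z)/\bar\Phi(z)\le z+1.\tag{A.1}$$

In particular, $T\bar\Phi(\sqrt{2\ell})=o(1)$. For $x>0$,

$$\Pr(|\hat\mu_{j,k}-\mu_j|>x)\le3e^{-(k+1)x^2/2}.\tag{A.2}$$

This is trivial if $x\ge1$ or $(k+1)x<2$. Otherwise the centered sum of $k$ rewards must exceed $(k+1)x/2$ in absolute value, and Hoeffding's inequality applies.

Set $\delta=\ell^{-1/6}$ and $V_j=\#\{k\ge0:|\hat\mu_{j,k}-\mu_j|>\delta\}$. By (A.2), $\mathbb EV_j\le6\delta^{-2}$.

**Lemma A.1.** *For $k\ge1$ and $x\ge0$, $\Pr(kI(\bar X_{1,k})\ge x)\le e^{-x}$.*

**Proof.** This is the entropy form of Chernoff's bound (Csiszár 1984). Suppose $E=\{\bar X_{1,k}\le u\}$ has positive probability, and let $Q$ be the law of $X_{1,1}$ given $E$. By symmetry, $Q$ has mean at most $u$. Superadditivity of relative entropy gives $k\,\mathrm{KL}(Q\|\nu_1)\le-\log\Pr(E)$. Hence $\Pr(E)\le e^{-kI(u)}$. Since $I$ is nonincreasing, the event in the lemma is an increasing union of such events with $kI(u)\ge x$. $\square$

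Let $p_{j,k}(y)=\bar\Phi\big((y-\hat\mu_{j,k})(k+1)^\alpha\big)$ be the probability that arm $j$ scores above $y$ at count $k$. Part (i) of the next lemma is the exchange argument of Agrawal and Goyal (2017). Part (ii) adapts DFR's device of making all competing shocks negative.

**Lemma A.2.** *Condition on the reward table and on any initial history of QCARE. The following bounds hold for subsequent periods.*

*(i) The expected number of periods with $k_j(t)=k$ and all scores at most $y$ is at most $1/p_{j,k}(y)-1$.*

*(ii) If $y\ge\max_{i\ne j}\mu_i+\delta$, the expected number of periods with $k_j(t)=k$ is at most $2^{N-1}(1+\sum_{i\ne j}V_i)/p_{j,k}(y)$.*

**Proof.** (i) Consider the periods with $k_j(t)=k$ in which all other scores are at most $y$. In each of them, $\theta_j(t)>y$ with conditional probability $p_{j,k}(y)$. When this happens, arm $j$ is pulled and leaves count $k$. The number of earlier failures is dominated by a geometric variable with the stated mean.

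(ii) Call a period with $k_j(t)=k$ successful if $\theta_j(t)>y$ and all other shocks are negative. This has conditional probability $2^{1-N}p_{j,k}(y)$. A successful period pulls either arm $j$ or an arm $i\neq j$ with $\hat\mu_{i,k_i(t)}>\mu_i+\delta$. There are therefore at most $1+\sum_{i\ne j}V_i$ successful periods. Taking expectations proves the bound. $\square$

If $\alpha\ge1/2$ and $\hat\mu_{j,k}\ge y+\delta$, then (A.1) gives

$$1/p_{j,k}(y)-1\le e^{-\delta^2(k+1)/2}.\tag{A.3}$$

### A.2. Proof of Theorem 1

For $\beta\in[1/2,1]$,

$$J(\beta)=(2\ell)^{1/(2\beta)}\inf_{0\le u<\mu_2}I(u)(\mu_2-u)^{-1/\beta}.$$

The infimum lies between $2\Delta_2^2$ and $I(u_0)(\mu_2-u_0)^{-2}$. Since $I(u)\ge2\Delta_2^2$, every $u$ whose value is within one of the infimum satisfies

$$\mu_2-u\ge c,\qquad I(u)\le C.\tag{A.4}$$

Let $\beta=A_T(v_T)\ge1/2$ with $v_T\to v\in(0,1]$. Then $\ell^{1/(2\beta)}/\ell=v_T^{1/(2\beta)}\to v$. Also, $(\mu_2-u)^{-1/\beta}\to(\mu_2-u)^{-2}$ uniformly under (A.4). Hence

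$$D(\beta)/\ell\to2v\sum_{i\ge2}\Delta_i^{-1},\qquad J(\beta)/\ell\to v/v^*.\tag{A.5}$$

**Proposition A.3.** *Fix $v_0\in(0,1)$. There is a constant $C$ such that the following hold for all large $T$ and all $\beta\in[1/2,A_T(v_0)]$.*

*(a) If $0\le\alpha\le\beta$, then $R_T(\alpha)\ge(1-C\delta)D(\beta)$.*

*(b) If $\alpha\ge\beta$, then $R_T(\alpha)\ge\exp(\ell-J(\beta)-C\delta\ell)$.*

*(c) We have $R_T(\beta)\le\exp((\ell-J(\beta))_++C\delta\ell)$. If $J(\beta)\ge(1+C\delta)\ell$, then $R_T(\beta)\le(1+C\delta)D(\beta)$.*

**Proof.** Uniformly in the stated range, $D(\beta)\asymp J(\beta)\asymp\ell$. For $x\in[c,1]$, we also have $n_\beta(x)\asymp\ell$ and $n_\beta(x\pm3\delta)=(1+O(\delta))n_\beta(x)$.

*Part (a).* Fix $i\ge2$. Put $n=\lfloor n_\beta(\Delta_i+3\delta)\rfloor$ and $y=\mu_1+\delta$. Let $G$ be the event that

$$\hat\mu_{i,k}\ge\mu_i-\delta\sqrt{n/(k+1)}\quad\text{for all }k<n.$$

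By (A.2), $\Pr(G^c)\le3ne^{-\delta^2n/2}=o(\delta)$. Since $\beta\ge\max\{\alpha,1/2\}$, on $G$ every $k<n$ satisfies

$$(y-\hat\mu_{i,k})(k+1)^\alpha\le(\Delta_i+2\delta)n^\beta\le(1-\delta/2)\sqrt{2\ell}.$$

By (A.1), $1/p_{i,k}(y)\le C\sqrt\ell\,Te^{-\delta\ell/2}$. Lemma A.2(ii) then gives

$$\mathbb E\big[\#\{t\le T:k_i(t)<n\};\,G\big]\le C\delta^{-2}n\sqrt\ell\,Te^{-\delta\ell/2}=o(\delta T).$$

By Markov's inequality, $\Pr(k_i(T+1)<n)=o(\delta)$. Thus $\mathbb Ek_i(T+1)\ge(1-C\delta)n_\beta(\Delta_i)$. Multiplying by $\Delta_i$ and summing proves (a).

*Part (b).* We refine the lock-in construction of DFR's Theorem 3 by using a nearly optimal deviation. Choose $u<\mu_2$ and a law $Q$ of mean at most $u$ with

$$\mathrm{KL}(Q\|\nu_1)\,n_\beta(\mu_2-u)\le J(\beta)+1.$$

Let $k=\lceil n_\beta(\mu_2-u-3\delta)\rceil$. By (A.4), $k\asymp\ell$ and $k\,\mathrm{KL}(Q\|\nu_1)\le J(\beta)+C\delta\ell$.

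If the rewards of arm 1 had law $Q$, the event $E_1=\{\hat\mu_{1,k}\le u+\delta\}$ would have probability $q\ge1-e^{-2k\delta^2}$. The data-processing inequality gives

$$k\,\mathrm{KL}(Q\|\nu_1)\ge q\log(1/\Pr(E_1))-\log2.$$

Hence $\Pr(E_1)\ge\exp(-J(\beta)-C\delta\ell)$.

Let $m=\lceil\delta^{-3}\rceil$, and let $E_2$ be the event that $\hat\mu_{2,s}\ge\mu_2-\delta$ for all $s\ge m$. This event is independent of $E_1$, and $\Pr(E_2)\to1$ by (A.2).

Let $E_3$ be the event that the first $m$ pulls go to arm 2. Given any table, it has probability at least $2^{-Nm}$. Indeed, untried arms have $\hat\mu=0$, so it suffices that arm 2 receives positive shocks and all others negative shocks.

Condition on $E_1\cap E_2\cap E_3$ and put $y=\mu_2-2\delta$. A $(k+1)$th pull of arm 1 requires a period $t>m$ in which either $k_1(t)=k$ and $\theta_1(t)>y$, or all scores are at most $y$. Within the horizon, the first possibility has probability at most $T\bar\Phi(\sqrt{2\ell})=o(1)$. By Lemma A.2(i) for arm 2 and (A.3), the second has probability at most

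$$\sum_{s\ge m}e^{-\delta^2(s+1)/2}=o(1).$$

Therefore $R_T(\alpha)\ge c\,(T-k)\,2^{-Nm}\Pr(E_1)$. Since $m=O(\delta\ell)$, part (b) follows.

*Part (c).* Take $\alpha=\beta$. Call a count $k$ *bad* if $\hat\mu_{1,k}<\mu_1-\delta$. Every pull of an arm $i\ge2$ has at least one of the following types:

1. $\theta_i(t)>\mu_1-2\delta$;
2. all scores are at most $\mu_1-2\delta$, and $k_1(t)$ is not bad;
3. $k_1(t)$ is bad.

Apart from at most $n_\beta(\Delta_i-3\delta)+V_i$ pulls, a type 1 pull requires a shock above $\sqrt{2\ell}$. Type 1 therefore contributes at most $(1+C\delta)D(\beta)$ to regret. Type 2 contributes at most $2\delta^{-2}$, by Lemma A.2(i) and (A.3).

For type 3, put $y=\mu_2+\delta$. By Lemma A.2(ii) and independence across arms, its contribution is at most $C\delta^{-2}S$, where

$$S=\sum_{k\ge0}\mathbb E\big[\min\{T,1/p_{1,k}(y)\};\ k\text{ is bad}\big].$$

The part of $S$ with $\hat\mu_{1,k}\ge y$ is at most $2\mathbb EV_1=O(\delta^{-2})$. In the remaining part, the counts $k\le4/\Delta_2$ contribute $O(1)$. By (A.2), so do the counts $k>C_1\ell$ for a large constant $C_1$.

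Now let $4/\Delta_2<k\le C_1\ell$ and $\hat\mu_{1,k}<y$. Write $x=\bar X_{1,k}$ and $Y=kI(x)$. For large $T$ we have $x\le\mu_1-\Delta_2/2$, so $I(x)\ge c$ and $Y\ge ck$. The definition of $J$ gives

$$(\mu_2-x)_+\le\sqrt{2\ell}\,\big(I(x)/J(\beta)\big)^\beta.$$

The right side is bounded below by a positive constant. We may therefore replace $\mu_2$ by $y$ on the left if we replace $J(\beta)$ by $J'=(1-C_2\delta)J(\beta)$ for a suitable constant $C_2$.

Put $z=(y-\hat\mu_{1,k})(k+1)^\beta$. Since $0\le x-\hat\mu_{1,k}\le1/(k+1)$ and $(k+1)^{2\beta-1}\le C$,

$$z^2/2\le(y-x)_+^2k^{2\beta}/2+C\le\ell\,(Y/J')^{2\beta}+C.$$

Using $2\beta\ge1$, $1+z\le Ck$, and (A.1), we obtain

$$\min\{T,1/p_{1,k}(y)\}\le Ck\exp\big(\ell\min\{1,Y/J'\}\big).\tag{A.6}$$

By Lemma A.1, $Y$ is stochastically dominated by a standard exponential variable.

The exponent in (A.6) is at most $(\ell-J')_++\min\{Y,J'\}$, and $\mathbb Ee^{\min\{Y,J'\}}\le1+J'$. Hence $S\le C\ell^3e^{(\ell-J')_+}$. This proves the first bound in (c).

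If $J'\ge(1+\delta)\ell$, the $k$th remaining term is at most

$$Ck\,\mathbb E\big[e^{Y/(1+\delta)};\,Y\ge ck\big]\le Ck\,\delta^{-1}e^{-c\delta k/2}.$$

Then $S=O(\delta^{-3})$, and type 3 contributes $O(\delta^{-5})=O(\delta\ell)$. This proves the second bound. $\square$

**Proof of Theorem 1.** Part (i) follows from Proposition A.3 and (A.5).

For part (ii), the definition of $\beta_T$ implies that $J(\alpha)\ge\ell$ for $0<\alpha\le\beta_T$ and $J(\alpha)<\ell$ for $\alpha>\beta_T$. By (A.5), $\beta_T=A_T(v^*+o(1))$. Since $\delta\log\ell\to0$, every point within $2\delta$ of $\beta_T$ has the same form. Proposition A.3 applies to these points with $v_0=v^*/2$.

For $1/2\le\alpha<\alpha'\le0.7$ and $0<x\le1$, we have $n_\alpha(x)\ge\ell^{\alpha'-\alpha}n_{\alpha'}(x)$. The same inequality holds for $D$ and $J$. In particular, $J(\beta_T-\delta)\ge(1+\delta\log\ell)\ell$, so part (c) gives

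$$R_T(\beta_T-\delta)\le(1+C\delta)D(\beta_T-\delta)=O(\ell).\tag{A.7}$$

If $\alpha\le\beta_T-2\delta$, part (a) gives $R_T(\alpha)\ge(1-C\delta)\ell^\delta D(\beta_T-\delta)$. This exceeds the bound in (A.7) for large $T$.

Next, $J(\beta_T+\delta)\le\ell^{-\delta/2}J(\beta_T+\delta/2)<\ell^{1-\delta/2}$, so $\ell-J(\beta_T+\delta)\ge\frac14\delta\ell\log\ell$ for large $T$. If $\alpha\ge\beta_T+\delta$, part (b) therefore gives $R_T(\alpha)\ge e^{\delta\ell}$. This also exceeds the bound in (A.7).

Thus $\beta_T-2\delta<\alpha_T^*<\beta_T+\delta$. The formula for $R_T(\alpha_T^*)$ follows from (A.5), (A.7), and part (a) with $\beta=\beta_T+\delta$. $\square$

### A.3. Proof of Theorem 2

Differentiation gives $z_t'=b_tz_t$, where $b_t$ is the average of $\log(k_1(t)+1)$ and $\log(k_2(t)+1)$ with weights proportional to $(k_i(t)+1)^{-2\alpha}$. In particular, $0\le b_t\le\log t$. Hence

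$$LL'(\alpha)=\underbrace{\sum_{\text{leading choices}}b_tz_t\frac{\phi(z_t)}{\Phi(z_t)}}_{S_+}\ -\ \underbrace{\sum_{\text{other choices}}b_tz_t\frac{\phi(z_t)}{\bar\Phi(z_t)}}_{S_-}.$$

Periods with tied empirical rewards contribute zero.

Call a period *late* if $t\ge K/2$. By regularity, $K\to\infty$ in probability, and both pull counts tend to infinity uniformly over late periods. The strong law for the reward table then gives

$$\hat\mu_{1,k_1(t)}-\hat\mu_{2,k_2(t)}=\Delta+o_P(1)$$

uniformly over these periods. We work on events of probability tending to one on which this error is $o(1)$ and $K\to\infty$. We may also assume that in every late period arm 1 leads, $b_t\ge1$, and $k_1(t)\ge t/3$.

*Lower bound.* Let $(K\ell)^{12/\varepsilon}\le t\le T$ and $0\le\alpha\le\min\{2,a_t^-\}$.

There are at most $3K/2$ non-leading choices over the whole horizon. In every period $s$, we have $z_s\le(K+1)^2$ and $b_s\le\ell$. By (A.1), $S_-\le CK^5\ell$.

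Arm 1 is chosen in at least $t-3K/2\ge t/2$ late periods $s\le t$. In each of them,

$$\Delta/2\le z_s\le(\Delta+o(1))(k_2(t)+1)^\alpha\le\sqrt{(2-\varepsilon)\log t}.$$

Thus $S_+\ge ct^{\varepsilon/2}\ge c(K\ell)^6>S_-$. The likelihood is strictly increasing on $[0,\min\{2,a_t^-\}]$, which proves the lower bound.

*Upper bound.* Let $\alpha\in[\varepsilon,2]$ satisfy $\alpha\ge a_t^+$ for every $t\in[K^{1+\varepsilon},T]$. For these periods,

$$(k_1(t)+1)^{-2\alpha}+(k_2(t)+1)^{-2\alpha}\le(t/3)^{-2\varepsilon}+\frac{\Delta^2}{2(1+\varepsilon)\log t}.$$

Hence $z_t^2\ge(2+\varepsilon)\log t$. Since $z\phi(z)$ decreases for $z\ge1$, their total contribution to $S_+$ is at most

$$C\sum_{t\ge K}(\log t)^{3/2}\,t^{-1-\varepsilon/2}=o(1).$$

Each earlier period contributes at most $\log t\le2\log K$. Therefore $S_+\le3K^{1+\varepsilon}\log K$.

At least $\lfloor K/2\rfloor$ pulls of arm 2 occur at counts $k_2(t)\ge K/2$. These pulls are late and non-leading, and they have $k_1(t)\ge K/6$. Each therefore has $z_t\ge cK^\varepsilon$, and (A.1) gives $S_-\ge cK^{1+2\varepsilon}>S_+$. Thus $LL'(\alpha)<0$ for every such $\alpha$, which proves the upper bound. $\square$

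### A.4. Proofs of Corollary 1 and Theorem 3

If $k_2(t)=(2w+o(1))\Delta^{-2}\log t$, then

$$a_t^\pm=\frac12+\frac{\log((1\pm\varepsilon)/w)+o(1)}{2\log\log t}.\tag{A.8}$$

Since $a_t^\pm$ decreases in $k_2(t)$ for large $t$, a one-sided bound on $k_2(t)$ gives the opposite one-sided bound in (A.8).

**Proof of Corollary 1.** (i) The learner is regular, and $a_t^\pm\to1/(2\gamma)$ almost surely. If $\gamma<\infty$, the period $T$ eventually lies in the lower range of Theorem 2. If $\gamma=\infty$, only the upper bound is needed. Letting $\varepsilon\downarrow0$ proves the claim.

(ii) Choose $\varepsilon$ with $w/(1-\varepsilon)<v$. If $K\le2w\ell/\Delta^2$, then $T$ lies in the lower range of Theorem 2. By (A.8),

$$a_T^-\ge A_T\big(w/(1-\varepsilon)+o(1)\big)>A_T(v).$$

So $\hat\alpha_T>A_T(v)$ outside an event of vanishing probability. $\square$

**Proof of Theorem 3.** With probability tending to one, $K\le\ell^2$ and $K^{1+\varepsilon}\ge\lceil\ell\rceil$. Paced learners are regular, so Theorem 2 applies in all cases.

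*Lower bounds.* Taking $t=T$ in Theorem 2 gives $\hat\alpha_T\ge A_T(w/(1-\varepsilon)+o_P(1))$.

For a paced learner we may also take $t=\lceil\ell^{36/\varepsilon}\rceil$. The policy does not depend on $T$, so $k_2(t)/\log t\to2w/\Delta^2$ in probability. Since $\log\log t\sim\log\log\ell$, (A.8) gives

$$\hat\alpha_T\ge\frac12+\frac{\log((1-\varepsilon)/w)+o_P(1)}{2\log\log\ell}.$$

*Upper bound for paced learners.* The almost sure lower bound on $k_2(t)$ gives, uniformly for $\ell\le t\le T$,

$$a_t^+\le\frac12+\frac{\log((1+\varepsilon)/w)+o_P(1)}{2\log\log t}.$$

If $w<1$, the numerator is eventually positive and the bound is largest at $t=\ell$. If $w>1+\varepsilon$, the numerator is eventually negative and the bound is largest at $t=T$.

*Upper bound for front-loaded learners.* For $\lceil\ell\rceil\le t\le T^\eta$, we have $k_2(t)\ge c\ell$ and $\log t\le\eta\ell$. Hence $a_t^+\le A_T(c'/\eta)$ for large $T$, where $c'>0$ does not depend on $\eta$. Fix $\eta$ with $c'/\eta>w$. For $T^\eta<t\le T$, we have $k_2(t)=(1-o_P(1))K$, so $a_t^+\le A_T(w/(1+\varepsilon)+o_P(1))$.

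In each case, apply Theorem 2 and let $\varepsilon\downarrow0$. $\square$

### A.5. Proof of Theorem 4

*Part (i).* We use the change of measure of Lai and Robbins (1985) along a geometric sequence of periods. Fix $\varepsilon\in(0,1/2)$, and choose $\mu'\in(\mu_1,1)$ with $\mathrm{kl}(\mu_2,\mu')\le(1+\varepsilon)d$. Write $\Pr'$ for the law under which arm 2 has mean $\mu'$. Let $Z_k$ be the log-likelihood ratio of $\mu_2$ against $\mu'$ for the first $k$ rewards of arm 2, and put $m_t=(1-2\varepsilon)\log t/d$.

By the strong law, almost surely $\max_{k\le m_t}Z_k\le(1-\varepsilon)\log t$ for all large $t$. Under $\Pr'$ arm 1 is inferior, so efficiency and Markov's inequality give $\Pr'(k_2(t)\le m_t)\le C\log t/t$. Therefore

$$\Pr\big(k_2(t)\le m_t,\ Z_{k_2(t)}\le(1-\varepsilon)\log t\big)\le t^{1-\varepsilon}\,\Pr{}'(k_2(t)\le m_t)\le Ct^{-\varepsilon}\log t.$$

This is summable along $t=2^j$. By Borel–Cantelli and monotonicity of $k_2$, and since $\varepsilon$ is arbitrary, $\liminf_tk_2(t)/\log t\ge1/d$ almost surely. Markov's inequality also makes $\Pr(k_2(2^j)>2^{j/2})$ summable, so $k_2(t)/t\to0$ almost surely.

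Let $\xi=Kd/\ell$. The lower bound gives $\mathbb E(1-\xi)_+\to0$, and efficiency gives $\limsup\mathbb E\xi\le1$. Hence

$$\mathbb E|\xi-1|=\mathbb E\xi-1+2\,\mathbb E(1-\xi)_+\to0.\tag{A.9}$$

The learner is thus paced with intensity $w_0<1$. By Theorem 3, $\Pr(\hat\alpha_T>A_T(v))\to1$ for every fixed $v\in(0,v^*)$. The verdict follows from Theorem 1. On the same event, Proposition A.3(b) and (A.5) give $R_T(\hat\alpha_T)\ge T^{1-v/v^*-o(1)}$. Let $v\downarrow0$.

*Part (ii), efficiency.* The argument is standard; see Lattimore and Szepesvári (2020, Chapter 10). Fix $\zeta\in(0,\Delta/2)$. For $x\le\mu_1-\zeta$,

$$\mathrm{kl}(x,\mu_1)\ge\mathrm{kl}(x,\mu_1-\zeta)+2\zeta^2.$$

Thus $U_{1,k}<\mu_1-\zeta$ implies $kI(\bar X_{1,k})\ge\ell+2k\zeta^2$. By Lemma A.1, this happens for some $k$ with probability at most $1/(2\zeta^2T)$.

Otherwise, each pull of arm 2 at a count $k\ge1$ requires $U_{2,k}\ge\mu_1-\zeta$. This in turn requires $\bar X_{2,k}>\mu_2+\zeta$ or $k\le\ell/\mathrm{kl}(\mu_2+\zeta,\mu_1-\zeta)$. By Hoeffding's inequality,

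$$\mathbb EK\le\frac{\ell}{\mathrm{kl}(\mu_2+\zeta,\mu_1-\zeta)}+1+\zeta^{-2}.$$

Letting $T\to\infty$ and then $\zeta\downarrow0$ proves efficiency.

*Part (ii), timing.* Work on the event that all sample means based on at least $k_0$ rewards are within $\min\{\Delta/3,(1-\mu_1)/2\}$ of their expectations. Its probability tends to one as $k_0\to\infty$.

For $x\le q<1$,

$$(1-x)\log\frac1{1-q}-\log2\ \le\ \mathrm{kl}(x,q)\ \le\ \log\frac1{1-q}.$$

Put $H_{i,k}=-\log(1-U_{i,k})$. Then $H_{i,k}\ge\ell/k$ for all $k\ge1$, and $H_{i,k}\le C(\ell/k+1)$ for $k\ge k_0$. An arm can therefore be pulled at count $k\ge k_0$ only if the other arm has at least $c\min\{k,\ell\}$ pulls. Applying this to the latest pull of the more frequently chosen arm gives

$$\min_ik_i(t)\ge c\min\{t,\ell\}\qquad\text{for }t\ge2k_0+3,\tag{A.10}$$

where $c$ does not depend on $k_0$. In particular, $K\ge k_2(\lceil\ell\rceil)\ge c\ell$ and $k_2(\lceil K/2\rceil)\to\infty$.

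By (A.10), for large $T$ both counts exceed $k_0$ from a period $t_1$ that does not depend on $T$. From then on arm 1 has the larger sample mean. The index increases in the sample mean and decreases in the count, so arm 2 is pulled only when $k_2(t)\le k_1(t)$. Hence $k_2(t)\le k_1(t)+t_1$, and the learner is regular.

Finally, consider the last pull of arm 1 before period $\lceil T^\eta\rceil$. Its count at that time is at least $T^\eta/3-1$, so its index is $\mu_1+o_P(1)$ by Pinsker's inequality. The index of arm 2 is no larger, and by (A.10) its sample mean is $\mu_2+o_P(1)$. Thus

$$k_2(\lceil T^\eta\rceil)\ge(1-o_P(1))\,\ell/d.$$

As in (A.9), efficiency now gives $Kd/\ell\to1$ in probability. The learner is front-loaded with intensity $w_0$, and the verdicts follow from Theorems 1 and 3.

*Part (iii).* Let $h(u)=(\mu_1-u)^2/(2\,\mathrm{kl}(u,\mu_1))$, extended continuously at $u=\mu_1$. Then

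$$w_0=h(\mu_2),\qquad v^*=\sup_{0\le u<\mu_2}h(u)\Big(\frac{\mu_2-u}{\mu_1-u}\Big)^2.$$

Taylor's formula gives

$$\frac1{2h(u)}=\int_0^1\frac{1-s}{x_s(1-x_s)}\,ds,\qquad x_s=\mu_1+s(u-\mu_1).$$

Thus $1/h$ is strictly convex. Its derivative vanishes at $u=1-\mu_1$. This follows by symmetry if $\mu_1=1/2$, and otherwise from the identity $(u-\mu_1)\,\partial_u\mathrm{kl}(u,\mu_1)=2\,\mathrm{kl}(u,\mu_1)$ at that point. So $h$ increases on $[0,1-\mu_1]$ and has its unique maximum at $1-\mu_1$. The maximum is the sub-Gaussian constant of Kearns and Saul (1998).

If $\mu_2\le1-\mu_1$, it follows that $v^*\le(\mu_2/\mu_1)^2h(\mu_2)$. If $\mu_1>1/2$ and $\mu_2\uparrow\mu_1$, then $w_0\to h(\mu_1)$, while $\liminf v^*\ge h(1-\mu_1)>h(\mu_1)$. $\square$
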